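# Hybrid Random Walks on Hypergraphs Reach the Log-Density Threshold in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial clique expansion interpolates between random walks on a projected graph and tensor walks on the hypergraph itself. Chien, Li and Milenkovic proposed this hybrid and asked which combination is best in accuracy and cost. We answer the question for small communities. The walk should alternate between two consecutive orders, in a proportion set by the density. Its landing probabilities then localize on the community of the seed down to a polylogarithmic factor from the log-density threshold. For communities of at most $\sqrt n$ vertices, this threshold is the conjectured limit of all polynomial-time algorithms. Near it, unless the density exponent is an integer, every walk of fixed order is either trapped or leaves the community. We obtain exact recovery of all communities in near-linear time, even when each vertex belongs to polynomially many of them. A single community of size $k$ can be recovered from a seed in time $\tilde O(nk^{1+\varepsilon})$, whatever the size of the hyperedges.

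## 1 Introduction

Seed-set expansion asks for the community that contains a few given vertices. On graphs, the standard approach starts a random walk at the seeds and ranks the vertices by their landing probabilities (LPs) [2]. Kloumann, Ugander and Kleinberg [10] justified this approach on the stochastic block model.

On a $d$-uniform hypergraph one must first choose the walk. Clique expansion [13] remembers one vertex, while the tensor walk [12] remembers $d-1$. Chien, Li and Milenkovic [5] compared their mean-field LPs on a model with two equal blocks and hyperedge probabilities $p>q$. They gave heuristic and numerical evidence that, for large $d$, the tensor walk retains its community when $p>2q$. They also proposed running the tensor walk on a projection of intermediate order, and left the best choice of hybrid open.

We study this question for communities of size $k=n^\gamma$ with $\gamma<1$, in a background of density $q=n^{-\beta}$. For $\gamma\le 1/2$ the benchmark is the *log-density threshold*
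$$p=k^{-\beta},$$
introduced for graphs by Bhaskara et al. [3]. Dhawan, Mao and Wein [7] proved that it is the boundary for detecting one community with low-degree polynomials. Fu and Sohn [8] proved the same for estimation. Spectral methods [11] are known to work at the Kesten–Stigum scale $(k^2/n)^{d-1}p^2\gtrsim q$. When $k<\sqrt n$, that scale lies above the log-density threshold by the polynomial factor $(\sqrt n/k)^{d-1-\beta}$.

The algorithms that approach the threshold at general densities count copies of a special pattern [3, 7, 8]. The pattern grows as the gap to the threshold closes, and so does the exponent of the cost of enumerating its copies. For graph block models with many communities, Chin et al. [6] treated the sparse case. Carpentier, Giraud and Verzelen [4] came within logarithmic factors of the threshold at every density, in polynomial time when the density exponent is rational. We know of no earlier algorithm that reaches the threshold over a range of densities in near-linear or sublinear time.

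Our contributions are the following.

- We construct a hybrid walk whose order alternates between two consecutive values. Its LPs localize on the community of the seed once $p\ge k^{-\beta}\log^6 n$. At the threshold the rule is simple: on average, the walk should remember $d-\beta\approx\log_n|E|$ vertices.
- We show that alternation is needed for localization. Near the threshold, for non-integer $\beta$, the high orders visit only $O(1)$ vertices and the low orders put vanishing mass on the community.
- We recover all communities exactly, without seeds, in time $\tilde O(|E|)$. This covers one community for $1\le\beta\le d-1$, a partition into $n/k$ blocks for $1\le\beta\le d-2$, and up to $(n/k)^{d-1-\beta}$ random overlapping communities.
- We recover one community from at most $d-1$ seeds in expected time $\tilde O(nk^{1+\varepsilon})$, although the input has about $n^{d-\beta}$ hyperedges.
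- For one community and $\beta\le1$, including graphs, a walk with longer memory comes within a polylogarithmic factor of the threshold in time $\tilde O(n^{d-1+\lceil1/\beta\rceil})$.

Several ingredients come from earlier work. Partial expansion and LPs defined by path counts are from [5]. Mixing two kinds of steps along a rounding sequence is the idea behind the caterpillars of [3] and the motifs of [4]. Random labels are a form of color coding [1], and majority votes over subsamples appear in [4]. The new point is that the mixing can take place in the *memory length* of a hypergraph walk. Every state then lies inside one hyperedge, which gives near-linear time. Moreover, nearly all surviving walks stay inside one community.

Section 2 defines the walks and Section 3 states the results. Section 4 proves the moment estimates, and Section 5 builds the algorithms. Section 6 gives an example and lists what remains open. Three shorter arguments are in the Supplement.

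## 2 Preliminaries

Throughout, $G(V,E)$ is a hypergraph on $n$ vertices whose hyperedges are $d$-element sets. The integer $d\ge3$ is fixed, except that Theorem 3.7 allows $d=2$. We assume that $n$ is large. The notation $\tilde O$ hides powers of $\log n$, and "w.h.p." means with probability $1-o(1)$.

### 2.1 Random walks on hypergraphs

Fix memory lengths $m_1,m_2,\ldots\in\{1,\ldots,d-1\}$ with $m_{i+1}\le m_i+1$, and put $s=m_1$. A *seed* is a tuple $R=(u_{1-s},\ldots,u_0)$ of distinct vertices. A *walk* of length $t$ from $R$ is a sequence $(e_i,u_i)_{i=1}^t$ of $d$-sets and vertices such that
$$S_i:=\{u_{i-m_i},\ldots,u_{i-1}\}\subset e_i,\qquad u_i\in e_i\setminus S_i .$$
The memory $S_i$ has $m_i$ distinct elements, and $S_{i+1}\subset e_i$.

Given $E_1,E_2,\ldots\subseteq E$, a walk is *present* if $e_i\in E_i$ for all $i$. Let $y_t(R,v)$ be the number of present walks with $u_t=v$, and let $y_t(R)=\sum_v y_t(R,v)$. As in [5], the LP of $v$ is
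$$x^{(t)}_v=y_t(R,v)/y_t(R),$$
which we set to zero if no walk is present.

The counts are computed by the recursion
$$y^{(i)}(u_{i-m_{i+1}+1},\ldots,u_i)=\sum A_i(u_{i-m_i},\ldots,u_i)\,y^{(i-1)}(u_{i-m_i},\ldots,u_{i-1}).$$
The sum is over the vertices that leave the memory. The tensor $A_i$ counts the members of $E_i$ that contain $m_i+1$ given distinct vertices, so it is the partial clique expansion of order $m_i+1$.

Taking $E_i=E$ and $m_i=r-1$ for all $i$ gives the *walk of fixed order $r$*. This is clique expansion for $r=2$, the tensor walk for $r=d$, and the hybrid of [5] in between.

### 2.2 Alternating the order

For $\theta\in[1,d-1]$ define
$$j_i=\lceil\theta i\rceil-\lceil\theta(i-1)\rceil,\qquad m_i=d-j_i,\qquad \delta_i=\lceil\theta i\rceil-\theta i\in[0,1).$$
Step $i$ brings in $j_i\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ vertices outside the memory. We have $s=d-\lceil\theta\rceil$, $m_i\in\{s,s+1\}$, and
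$$\sum_{i=f}^g j_i=\theta(g-f+1)+\delta_g-\delta_{f-1}. \tag{1}$$

Per step, the expected number of walks grows by about $k^\theta p$ inside a community and by about $n^\theta q$ in the background. We want the first rate to exceed both $1$ and the second rate. A fixed order offers only integer values of $\theta$, whereas alternation offers all values.

## 3 Statistical characterization of LPs

Fix $\gamma\in(0,1)$, let $k=n^{\gamma+o(1)}$, and write $\rho=n/k$.

**Definition 3.1 (Block model).** Let $\mathcal C$ be a family of $M\ge1$ subsets of $V$ of size $k$, called communities. Each $d$-set $e$ is a hyperedge independently with probability $p_e$. Here $p_e=p$ if $e$ lies in a community, and $p_e\le q$ otherwise. The values $k$ and $p$ are known.

**Definition 3.2 (Spread families).** Fix $\tau\ge0$. The family $\mathcal C$ is *$\tau$-spread* if the following hold for some constant $\eta>0$.

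- **(S1)** Each $U\subset V$ with $|U|\le d$ lies in at most $\max(1,\rho^{\tau-|U|})\log n$ communities.
- **(S2)** For each $C\in\mathcal C$ and each $U\subset C$ with $|U|=\lfloor\tau\rfloor$, there are at most $k^{1-\eta}$ vertices $u\in C\setminus U$ such that $U\cup\{u\}$ lies in a second community.

A single community is $0$-spread, and any family of disjoint communities is $1$-spread. A family of $M\le\rho^\tau$ independent uniform $k$-sets is $\tau$-spread w.h.p. (Supplement A).

**Standing assumption.** Fix an integer $K\ge1$ and put $\omega=(\log n)^{2K+4}$. The family $\mathcal C$ is $\tau$-spread, and some $\theta_0=\theta_0(n)\in[1,d-1-\tau]$ satisfies
$$k^{\theta_0}p\ge\omega,\qquad p\ge\omega\rho^{\theta_0}q. \tag{2}$$
If $\omega$ is ignored, the second inequality with $\rho=2$ and $\theta_0=1$ is the transition at $p=2q$ observed in [5].

**Parameters of the walk.** Put
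$$\sigma=\log^2n,\qquad Q=\Big\lfloor\frac{\log k}{K\log\sigma}\Big\rfloor,\qquad T=(K+2)Q,\qquad L=\lceil\log n\rceil .$$
Then $\sigma^K\le k^{1/Q}\le2\sigma^K$. Let $\theta$ be the least multiple of $1/Q$ such that $\theta\ge1$ and $k^\theta p\ge\sigma^2/2$. The number $\lfloor Q\theta_0\rfloor/Q$ meets both requirements, so $\theta\le\theta_0$. We use the schedule of Section 2.2 with this $\theta$. With $\pi=\sigma/(k^\theta p)\le2/\sigma$ we have
$$k^\theta\pi p=\sigma,\qquad \rho^\theta q\le p/\omega,\qquad \theta+\tau\le d-1,\qquad s\ge\lfloor\tau\rfloor+1. \tag{3}$$

Each hyperedge independently receives at most one label $(h,i)\in[L]\times[T]$, and each label has probability $\pi$. This is possible because $LT\pi=o(1)$. In *run* $h$, the set $E_i$ consists of the hyperedges labelled $(h,i)$. The labels prevent a walk from reusing a hyperedge.

Finally, let $t_0=(K+1)Q$, so that $\delta_{t_0}=0$. The sequence $\delta_i$ has period $Q$, so we can choose $t_1\in[t_0,T)$ with $\delta_{t_1}=\max_i\delta_i$.

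### 3.1 Localization

**Theorem 3.3.** Let the seed $R$ lie in exactly one community $C$. Then, in any one run,
$$\sum_{v\in C}x_v^{(t_0)}\to1\quad\text{in probability.}$$
If $\theta\le d-2$, then also $\sum_{v\in V}\big|x_v^{(t_0)}-\mathbf 1\{v\in C\}/k\big|\to0$ in probability.

Walks of fixed order behave differently.

**Proposition 3.4.** Consider one community $C$, with $p=k^{-a}$ and all other probabilities equal to $q=n^{-\beta}$, for fixed $0<a<\beta$. Put $b=(\beta-\gamma a)/(1-\gamma)$. For the walk of fixed order $r$, put $j=d-r+1$. The following hold w.h.p. for all seeds.

(a) If $j<a$, only $O(1)$ vertices ever have a nonzero LP.

(b) If $j>b$, then $\sum_{v\in C}x_v^{(t)}\le n^{-\Omega(1)}$ for all $t\ge1$.

As $a\uparrow\beta$, the interval $[a,b]$ shrinks to $\{\beta\}$. Hence, for non-integer $\beta$ and $a$ close to $\beta$, every fixed order falls under (a) or (b). The proof is in Supplement B.

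### 3.2 Exact recovery

A *local* algorithm accesses $G$ through incidence lists. Given a set of $s$ or $s+1$ vertices, it can list the hyperedges containing that set, at unit cost per query and per hyperedge.

**Theorem 3.5.** Under the standing assumption the following hold.

(a) There is a local algorithm that w.h.p., simultaneously for all seeds $R$, returns the union of $R$ and the communities containing $R$. For each fixed seed its expected running time is $\tilde O(nk^{1+2/K})$.

(b) There is an algorithm that uses no seeds and w.h.p. outputs exactly $\mathcal C$, in time $\tilde O(|E|+Mn)$.

By (S2), all but an $O(k^{-\eta})$ fraction of the seeds in a community lie in no other community. For those seeds, part (a) returns exactly that community.

**Corollary 3.6.** Let $\mathcal C$ be $\tau$-spread, and let all background probabilities equal $n^{-\beta}$, where $1\le\beta\le d-1-\tau$. If
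$$p\ge k^{-\beta}\log^6n,$$
then w.h.p. $\mathcal C$ can be recovered exactly in time $\tilde O(|E|)$.

*Proof.* Since $\rho^\beta q=k^{-\beta}$, condition (2) holds with $K=1$ and $\theta_0=\beta$. W.h.p. $|E|=\Omega(n^{d-\beta})$, while (S1) gives $Mn\le n^{1+\tau}\log n\le n^{d-\beta}\log n$. ∎

*Remark.* For $\gamma\le1/2$ the exponent in Corollary 3.6 is conjecturally optimal among all polynomial-time algorithms, already for one community. Suppose each vertex joins the community independently with probability $n^{\gamma-1}$, and $p=n^{-\alpha}$ with $\gamma\beta<\alpha<\beta$. Then, for some $c>0$, polynomials of degree $n^c$ have correlation $o(1)$ with the membership indicator of a vertex [8, Theorem 2.3].

The last result covers denser backgrounds and graphs. It does not use the standing assumption, and it is proved in Supplement C.

**Theorem 3.7.** Let $d\ge2$, and consider one community with $q=n^{-\beta}$ for a fixed real $\beta\in(0,1]$. If $p\ge k^{-\beta}\log^4n$, then w.h.p. the community can be recovered exactly, without seeds, in time $\tilde O(n^{d-1+\lceil1/\beta\rceil})$.

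## 4 Proofs

We work in one run and with lengths $t\le T$. All error terms are uniform over seeds, vertices and communities. We first bound the walks that do not stay in a community. We then show that the number of walks that do stay is concentrated.

If $S_i\subset C$, the number of choices of $(e_i,u_i)$ with $e_i\subset C$ is
$$D_i=(k-m_i)\binom{k-m_i-1}{j_i-1}\in\big[k^{j_i}/d!,\;k^{j_i}\big].$$
Define $\Phi_t=\prod_{i\le t}(D_i\pi p)$. By (3),
$$\Phi_t\le k^{\delta_t}\sigma^t. \tag{4}$$
A given walk is present with probability $\prod_i\pi p_{e_i}$ if its $d$-sets are distinct, and with probability zero otherwise.

### 4.1 Walks that stray

Call a walk *stray* if no single community contains all its $d$-sets.

**Lemma 4.1.** There is $\varepsilon_n=O(\log^{-3}n)$ with the following property. The expected number of present stray walks of length $t$ from $R$ is at most $\varepsilon_n\rho^{\delta_t}\Phi_t$. The expected number of those that end at a given vertex is at most $\varepsilon_n\Phi_t/k$.

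*Proof.* If $e_i$ lies in a community, mark step $i$ with one such community $C_i$. Call the unmarked steps *background steps*. Call step $i$ a *switch* if steps $i-1$ and $i$ are both marked and $C_{i-1}\ne C_i$. A stray walk has at least one background step or switch.

Fix the positions of the background steps and the switches. We sum $\prod_i\pi p_{e_i}$ over the marked walks from left to right, and compare the result with $\Phi_t$.

*Marked steps.* Once $C_i\supset S_i$ has been chosen, step $i$ contributes $D_i\pi p$. If step 1 is marked, its mark contains $R$. Since $s>\tau$, (S1) leaves at most $\log n$ choices for that mark.

*Switches.* At a switch, $S_i\subset C_{i-1}\cap C_i$. The set $S_i$ contains $u_{i-1}$ and the $\lfloor\tau\rfloor$ vertices before it. By (S2), $u_{i-1}$ has at most $k^{1-\eta}$ possible values instead of $k-m_{i-1}$. By (S1), $C_i$ has at most $\log n$ possible values. Each switch therefore contributes an extra factor of at most $2k^{-\eta}\log n$.

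*Background steps followed by a marked step.* Consider a maximal interval of $\ell\ge1$ background steps, followed by a marked step $f$. Let $J$ be the sum of the $j_i$ over the interval. We count the choices of $C_f$ together with the $\ell$ vertices $u_i$ of the interval.

- If $\ell\le m_f$, then $C_f$ contains $m_f-\ell$ vertices that are already chosen, as well as all $\ell$ new ones.
- If $\ell>m_f$, there are at most $\rho^\tau\log n$ choices of $C_f$, and the last $m_f$ new vertices lie in $C_f$.

In both cases (S1) bounds the count by $k^\ell\rho^{\max(0,\tau+\ell-m_f)}\log n$. The remaining vertices of the $\ell$ sets $e_i$ have at most $n^{J-\ell}$ choices. The total is at most
$$k^J\rho^{\max(J-\ell,\;J+\tau-m_f)}\log n .$$
Now $J-\ell\le\theta\ell$, because $j_i-1<\theta$. Also, by (1) and (3),
$$J+\tau-m_f=(J+j_f)+\tau-d\le\theta(\ell+1)+1+\tau-d\le\theta\ell .$$
The interval thus contributes at most $k^J(\pi\rho^\theta q)^\ell\log n$. By (3), this is at most $(d!\log n/\omega)^\ell$ times the product of the $D_i\pi p$ over the interval.

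*Background steps at the end.* A final interval of $\ell$ background steps contributes at most $n^J(\pi q)^\ell$, where $J\le\theta\ell+\delta_t$. Its relative factor is at most $\rho^{\delta_t}(d!/\omega)^\ell$.

*A prescribed endpoint.* Suppose $u_t$ is given. If step $t$ is marked, $D_t$ is divided by $k-m_t\ge k/2$. Otherwise $n^J$ is replaced by $n^{J-1}$. Since $J-1\le\theta\ell$, the factor $\rho^{\delta_t}$ is then replaced by $1/k$.

Put $\xi=d!\log n/\omega+2k^{-\eta}\log n=O(\log^{-5}n)$. Summing over the positions of the background steps and switches proves both claims with
$$\varepsilon_n=2\big((1+\xi)^T-1\big)\log n. \qquad ∎$$

At most $\log n$ communities contain $R$, and each contains at most $\Phi_t$ present walks in expectation. Hence
$$\mathbb E\,y_t(R)\le2\rho^{\delta_t}\Phi_t\log n. \tag{5}$$

### 4.2 The schedule is balanced

Steps with $j_i<\theta$ may kill almost all walks. To prove concentration, we need to know that no part of the walk is a bottleneck.

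Let $H_t$ be the hypergraph traced by a walk with no repeated vertices. It has *backbone* vertices $1-s,\ldots,t$, of which the nonpositive ones are seeds. Its edge $i$ consists of the interval $[i-m_i,i]$ and $j_i-1$ private vertices. For $F\subseteq[t]$, let $\nu(F)$ be the number of non-seed vertices covered by the edges in $F$. Let $\nu^*(F)$ be the same count with the vertex $t$ left out.

Call $t$ *admissible* if $t\ge t_0$ and $\delta_f-\delta_t\le d-1-\theta$ for all $f$. Thus $t_1$ is always admissible, and $t_0$ is admissible when $\theta\le d-2$.

**Lemma 4.2.** Every $F\subseteq[t]$ satisfies $\nu(F)\ge\theta|F|$. If $t$ is admissible, every $F\subseteq[t]$ satisfies at least one of
$$\nu^*(F)\ge\theta|F|,\qquad\quad \nu^*(F)\ge\theta|F|-1+\frac{t-|F|}{Q}.$$

*Proof.* Put $c_i=\theta-(j_i-1)$. This is a positive multiple of $1/Q$, and (1) gives
$$\sum_{i=f}^gc_i=(g-f+1)-\delta_g+\delta_{f-1}.$$
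The quantity $\nu(F)-\theta|F|$ is the number of non-seed backbone vertices covered by $F$, minus $\sum_{i\in F}c_i$. It is additive over the connected components of $F$.

Let $F'$ be a component, with first edge $f$ and last edge $g$. The left endpoints $i-m_i$ are nondecreasing, so $F'$ covers exactly the backbone interval $[f-m_f,g]$. If $F'$ contains a seed, then
$$\nu(F')-\theta|F'|=g-\sum_{i\in F'}c_i=\delta_g+\sum_{i\le g,\ i\notin F'}c_i. \tag{6}$$
If it contains no seed, then
$$\nu(F')-\theta|F'|\ge m_f+\delta_g-\delta_{f-1}=d-\theta-\delta_f+\delta_g. \tag{7}$$
Both right-hand sides are nonnegative, which proves the first claim.

Only edge $t$ covers the vertex $t$, so for the second claim we may assume $t\in F$. Consider the component with $g=t$. In case (7), admissibility makes the right-hand side at least $1$. In case (6), the right-hand side is at least $(t-|F|)/Q$. ∎

### 4.3 Walks that stay

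Fix a community $C\supset R$. Let $X$ be the number of present walks that arise from injective maps of $H_t$ into $C$ sending the seeds to $R$. Let $X_v$ be the number of those that end at $v$.

**Lemma 4.3.** We have $\mathbb E(X/\Phi_t-1)^2=o(1)$. If $t$ is admissible and $v\in C\setminus R$, then $\mathbb E(kX_v/\Phi_t-1)^2=o(1)$.

*Proof.* The hypergraph $H_t$ has $N=\lceil\theta t\rceil=O(\log n)$ non-seed vertices. Each walk in question arises from exactly $\Gamma=\prod_i(j_i-1)!$ maps. So there are $(1+o(1))k^N/\Gamma$ such walks, and $\mathbb EX=(1+o(1))\Phi_t$.

For two such walks let $F=\{i:e_i=e_i'\}$. Both are present with probability at most $(\pi p)^{2t-|F|}$. Indeed, the probability is zero if some $d$-set needs two different labels, and equals this value otherwise. Given the first walk and $F$, the second walk has at most $(d!)^{|F|}k^{N-\nu(F)}/\Gamma$ choices. The pairs with $F=\emptyset$ contribute at most $(\mathbb EX)^2$ to $\mathbb EX^2$. Therefore
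$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le2\sum_{F\ne\emptyset}\Big(\frac{d!}{\pi p}\Big)^{|F|}k^{-\nu(F)}\le2\Big[\Big(1+\frac{d!}{\sigma}\Big)^t-1\Big]=o(1). \tag{8}$$
Here we used Lemma 4.2, the identity $k^\theta\pi p=\sigma$, and $t=o(\sigma)$.

For $X_v$ the same argument applies with $N-1$ and $\nu^*$ in place of $N$ and $\nu$. In particular, $\mathbb EX_v=(1+o(1))\Phi_t/k$. The sets $F$ in the first alternative of Lemma 4.2 contribute $o(1)$, as in (8). Since $k^{1/Q}\ge\sigma$, the other sets contribute at most
$$2k\Big(\frac{d!}{\sigma}+k^{-1/Q}\Big)^t\le2k\Big(\frac{d!+1}{\sigma}\Big)^{t_0}=k^{-1/K+o(1)}.\qquad ∎$$

*Proof of Theorem 3.3.* Take $t=t_0$. Only $C$ contains $R$, and $\delta_t=0$. Lemma 4.1 therefore gives $\mathbb E\,y_t(R)\le(1+\varepsilon_n)\Phi_t$. Thus the nonnegative variable $y_t(R)-X$ has mean $o(\Phi_t)$, while $X/\Phi_t\to1$ in probability. This proves the first claim.

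If $\theta\le d-2$, then $t_0$ is admissible. Lemma 4.3 gives $\sum_{v\in C\setminus R}\mathbb E|X_v-\Phi_t/k|=o(\Phi_t)$. Together with the bound on $y_t(R)-X$, this proves the second claim. ∎

## 5 Construction of recovery algorithms from landing probabilities

### 5.1 Voting over runs

Fix a seed $R$ and a vertex $v\notin R$. A run can fail in five ways.

1. $R$ lies in no community, and $y_{t_0}(R)\ge\Phi_{t_0}/2$.
2. $R$ lies in a community, and $y_{t_0}(R)<\Phi_{t_0}/2$.
3. $R\cup\{v\}$ lies in no community, and $y_{t_1}(R,v)>\Phi_{t_1}/(4k)$.
4. $R\cup\{v\}$ lies in a community, and $y_{t_1}(R,v)<3\Phi_{t_1}/(4k)$.
5. $y_{t_1}(R)>\sigma\rho\,\Phi_{t_1}$.

**Lemma 5.1.** W.h.p., for all $R$ and $v$, each kind of failure occurs in fewer than $L/5$ runs.

*Proof.* In one run each failure has probability at most some $\varepsilon_n'=o(1)$. For kinds 1 and 3, all the walks being counted are stray, so Lemma 4.1 and Markov's inequality apply. For kinds 2 and 4 use Lemma 4.3. For kind 5 use (5).

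The runs are not independent, but we can use three standard facts about negative association [9].

- Indicators whose sum is at most one are negatively associated.
- A union of independent negatively associated families is negatively associated.
- Consider events that depend on disjoint subfamilies and are all increasing or all decreasing. The probability of their intersection is at most the product of their probabilities.

By the first two facts, the indicators $\mathbf 1\{e\in E\text{ and }e\text{ has label }(h,i)\}$ are negatively associated. Different runs use disjoint sets of indicators, and each kind of failure is monotone. So a given kind occurs in at least $L/5$ runs with probability at most $2^L(\varepsilon_n')^{L/5}$. This is smaller than any fixed negative power of $n$. A union bound over the at most $n^d$ pairs $(R,v)$ finishes the proof. ∎

### 5.2 Expanding one seed

*Proof of Theorem 3.5(a).* In each run, enumerate the present walks from $R$ up to length $t_1$. Draw the label of a hyperedge when it is first seen, and store it. Output $R$ together with all $v$ such that
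$$y_{t_1}(R,v)\ge\Phi_{t_1}/(2k) \tag{9}$$
in a majority of the runs. By Lemma 5.1, w.h.p. the output is correct for all seeds.

It remains to bound the time. At step $i$ we list, for each present walk of length $i-1$, the hyperedges that contain its memory. At most $T$ of them belong to the walk. Any other one has the required label with probability $\pi$, independently of the presence of the walk, and in that case it extends the walk. The expected cost of step $i$ is therefore
$$\tilde O\big(\mathbb E\,y_{i-1}(R)+\pi^{-1}\mathbb E\,y_i(R)\big).$$
By (4) and (5),
$$\mathbb E\,y_i(R)\le2n^{\delta_i}\sigma^T\log n\le2n^{\delta_i}k^{1+2/K}\log n .$$

If $\theta>1$, the minimality of $\theta$ gives $k^\theta p\le k^{1/Q}\sigma^2/2\le\sigma^{K+2}$, so $\pi^{-1}=\tilde O(1)$. If $\theta=1$, then $\delta_i=0$ and $\pi^{-1}\le k$. In both cases $\pi^{-1}n^{\delta_i}=\tilde O(n)$. Summing over the steps and runs gives $\tilde O(nk^{1+2/K})$. ∎

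### 5.3 Recovering all communities

*Proof of Theorem 3.5(b).* We work on the event of Lemma 5.1.

*Step 1: count continuations.* For each run $h$ and each $t\in\{t_0,t_1\}$, go backward from $i=t$ to $i=1$. For every ordered $m_i$-tuple, compute the number of present ways to perform steps $i,\ldots,t$ from that memory.

Only tuples inside a hyperedge labelled $(h,i)$ can have a nonzero count. Each hyperedge contributes $O(1)$ terms, and the counts have $O(\log^2n)$ bits. So this step takes time $\tilde O(|E|)$, and it gives $y_t(R)$ for all $R$ at once. By storing partial sums, we can afterwards sample a uniform present walk from any seed in polylogarithmic time.

*Step 2: find seeds.* Let $\mathcal R$ be the set of seeds with $y_{t_0}(R)\ge\Phi_{t_0}/2$ in a majority of the runs. By Lemma 5.1, $\mathcal R$ is exactly the set of seeds that lie in a community.

Each community contains $(k)_s=k(k-1)\cdots(k-s+1)$ seeds. By (S2), at least half of them lie in no other community. Hence
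$$M(k)_s/2\le|\mathcal R|\le M(k)_s .$$
Draw $\lceil\sigma|\mathcal R|/(k)_s\rceil=\Theta(\sigma M)$ independent uniform elements of $\mathcal R$. For a given community, the probability that no drawn seed lies in it alone is at most $(1-1/(2M))^{\sigma M/2}\le\exp(-\sigma/4)$. So w.h.p. every community receives such a seed.

*Step 3: expand by sampling.* For each drawn seed $R$ and each run with $y_{t_1}(R)>0$, sample $\lceil n\sigma^2\rceil$ present walks of length $t_1$. Estimate $y_{t_1}(R,v)$ by $y_{t_1}(R)$ times the fraction of samples that end at $v$. Apply the majority rule (9) to these estimates.

For each pair $(R,v)$, more than $3L/5$ runs have no failure of kind 3, 4 or 5, since only one of kinds 3 and 4 can apply. In such a run, a count of $\Phi_{t_1}/k$ corresponds to at least $n\sigma^2/(\sigma\rho k)=\sigma$ expected hits. By Chernoff's bound, the estimate falls on the wrong side of (9) with probability $\exp(-\Omega(\sigma))$. So w.h.p. every drawn seed is expanded to the union of the communities that contain it.

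Finally, keep the resulting sets that have exactly $k$ elements, and remove duplicates. A union of two or more communities has more than $k$ elements, so what remains is $\mathcal C$. The total time is $\tilde O(|E|+Mn)$. ∎

## 6 An example and open questions

Take $d=6$, $k=n^{0.2}$, $q=n^{-2.5}$ and $p=n^{-0.49}$. There are about $n^{3.5}$ hyperedges, and the Kesten–Stigum condition would fail even with $p=1$. With one community, the walks of orders 5 and 6 are trapped, and the walks of orders 2, 3 and 4 leave the community.

The walk that alternates between orders 4 and 5 becomes asymptotically uniform on the community. It recovers the community from three seeds in time $n^{1.2+\varepsilon}$. If $n^2$ random communities are planted, so that each vertex lies in about $n^{1.2}$ of them, all are recovered in time $\tilde O(n^{3.5})$.

Our results are asymptotic, and we have not tested the method at practical sizes. Three questions remain.

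- Proposition 3.4(b) rules out localization at low orders. It is not a lower bound for every classifier built from their LPs. Does such a bound hold for almost all $\beta$?
- For a partition into $n/k$ blocks, can near-linear time be achieved when $d-2<\beta<d-1$?
- Can the polylogarithmic gap be replaced by a constant while keeping near-linear time?

## Supplement

### A. Random families are spread

Take $M\le\rho^\tau$ independent uniform $k$-sets, with $\tau\le d$. The number of them that contain $U$ is binomial with mean at most $\rho^{\tau-|U|}$. It exceeds the bound in (S1) with probability at most $(3/\log n)^{\log n}$. A union bound over $U$ proves (S1).

For (S2), fix the index of $C$ and a set $U$ of size $\lfloor\tau\rfloor$. Condition on $U\subset C$ and on the other communities, which we may assume satisfy (S1). The union of those that contain $U$ has size at most $k\rho^{\tau-\lfloor\tau\rfloor}\log n=n^{1-\Omega(1)}$. The size of its intersection with $C\setminus U$ is hypergeometric, with mean at most $k^{1-2\eta}$ for a small constant $\eta$. This size exceeds $k^{1-\eta}$ with probability at most $\exp(-k^{1-\eta})$. A union bound over $C$ and $U$ proves (S2). ∎

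### B. Proof of Proposition 3.4

(a) Call two hyperedges adjacent if they share at least $r-1$ vertices. All walks from a seed stay in one component of this relation. For each $(r-1)$-set $S$,
$$\sum_{e\supset S}p_e\le n^jq+k^jp\le n^{-c}$$
for some constant $c>0$.

A component with at least $\ell$ hyperedges contains a sequence of $\ell$ distinct hyperedges in which each one after the first is adjacent to an earlier one. The expected number of such sequences is $O_\ell(n^{d-c(\ell-1)})$. This tends to zero for a large constant $\ell$, so w.h.p. all components have bounded size.

(b) Here $j>b>\beta$ and $p/q=\rho^{b+o(1)}$. By Chernoff's bound, w.h.p. every $(r-1)$-set $S$ lies in $\Omega(n^jq)=n^{\Omega(1)}$ hyperedges. The expected number of hyperedges $e\supset S$ for which $e\setminus S$ meets $C$ is at most
$$kn^{j-1}q+k^jp=n^jq\big(\rho^{-1}+\rho^{b-j+o(1)}\big).$$
W.h.p., for all $S$, the actual number is at most twice this bound plus $\log^2n$.

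So from every memory, at most an $n^{-\Omega(1)}$ fraction of the one-step extensions end in $C$. Summing over the present walks of length $t-1$ proves the claim. ∎

### C. Proof of Theorem 3.7

When $\beta<1$, the walk must use more than one hyperedge per new vertex. Put
$$t=L=\lceil\log n\rceil,\qquad \lambda=\lceil t/\beta\rceil/t,\qquad \ell_i=\lfloor\lambda i\rfloor-\lfloor\lambda(i-1)\rfloor .$$
Then $\lambda\ge1$, $\lceil\lambda\rceil=\lceil1/\beta\rceil$ and $\beta-1/t\le1/\lambda\le\beta$.

*The pattern.* Let $H$ have vertices $3-d-\ell_1,\ldots,t$, of which the nonpositive ones are seeds. To each $i\in[t]$ attach the $\ell_i$ edges
$$\{i-d+2,\ldots,i\}\cup\{i-d+2-z\},\qquad 1\le z\le\ell_i .$$
There are $\lambda t$ edges in total, and every seed lies in an edge attached to vertex 1.

We claim that any $U\subseteq[t]$, together with the seeds, spans at most $\lambda|U|$ edges. Consider a maximal interval $[f,g]$ of $U$. If $f=1$, its vertices have $\lfloor\lambda g\rfloor\le\lambda g$ attached edges. If $f>1$, the edge attached to $f$ with $z=1$ contains $f-1\notin U$. So the interval contributes at most
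$$\lfloor\lambda g\rfloor-\lfloor\lambda(f-1)\rfloor-1\le\lambda(g-f+1)$$
spanned edges. Summing over the intervals proves the claim. It has two consequences.

(i) Every set $F$ of edges covers at least $|F|/\lambda$ non-seed vertices.

(ii) Every $W\subseteq[t]$ meets at least $\lambda|W|$ edges.

*The statistic.* Give each hyperedge of $G$ a uniform label in $[L]\times E(H)$, and put $\pi=1/(L\lambda t)$. Let $R$ be a tuple of $d-2+\ell_1$ distinct vertices. In run $h$, let $y(R)$ count the maps $V(H)\to V$ that send the seeds to $R$ and each edge $\phi$ of $H$ onto a hyperedge labelled $(h,\phi)$. Put $\Phi=k^t(\pi p)^{\lambda t}$.

*Seeds inside the community.* Suppose $R\subset C$, and let $X$ count only the injective maps into $C$. Then $\mathbb EX=(1+o(1))\Phi$. We also have $k^{1/\lambda}\pi p=\Omega(\log^2n)$. The pair count leading to (8), together with (i), gives
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le2\Big[\Big(1+\frac{d!}{k^{1/\lambda}\pi p}\Big)^{\lambda t}-1\Big]=o(1).$$
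So $y(R)\ge\Phi/2$ with probability $1-o(1)$.

*Other seeds.* Suppose $R\not\subset C$. There are at most $k^t\rho^{|W|}$ maps for which $W\subseteq[t]$ is the set of non-seed vertices sent outside $C$. By (ii), and because every seed is covered, each such map sends at least $\max(1,\lambda|W|)$ edges to sets not contained in $C$. Since $q/p\le\rho^{-\beta}\log^{-4}n$ and $\beta\lambda\ge1$,
$$\frac{\mathbb E\,y(R)}{\Phi}\le\sum_{W\subseteq[t]}(\log n)^{-4\max(1,|W|)}=o(1).$$
So $y(R)<\Phi/2$ with probability $1-o(1)$.

*The algorithm.* As in Lemma 5.1, w.h.p. the tuples with $y(R)\ge\Phi/2$ in a majority of the runs are exactly those inside $C$. Their union is $C$. All the values $y(R)$ are computed by a backward recursion whose state consists of at most the last $d-2+\lceil\lambda\rceil$ vertices. Each state has $n$ transitions, so the running time is $\tilde O(n^{d-1+\lceil1/\beta\rceil})$. ∎
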